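\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lup}{\ell^{\nearrow}}
\newcommand{\ldn}{\ell^{\searrow}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stochastic Bounds on the Spectrum of Complex Gaussian Gram Matrices with Arbitrary Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
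We study the eigenvalues of $\bW=\bH\bH^\dagger$, where $\bH$ is an $n\times m$ matrix of independent zero-mean circular complex Gaussian entries with arbitrary positive variances. We prove stochastic inequalities that hold in every dimension, without constants or error terms. If all variances are at most one, then all eigenvalues are simultaneously dominated by those of the i.i.d.\ unit-variance model. The same is true for any benchmark whose reciprocal variances are a row term plus a column term and, among square profiles, for no other. For square $\bH$, the survival function of the smallest eigenvalue lies between two exponentials whose rates are the minimum and maximum assignment costs of the reciprocal variances, and the minimum is the exact decay rate. For every profile, each partial sum of the eigenvalues lies stochastically between two explicit piecewise linear functions of the $|\bH_{ij}|^2$. When the reciprocal variances form a Monge array, the whole spectrum lies stochastically between two last-passage spectra in the majorization order. The proofs rest on the leading monomials of determinantal ideals. We apply the results to the outage performance of distributed antenna systems.
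\end{abstract}

\begin{IEEEkeywords}
Random matrix theory, MIMO channels, stochastic order, assignment problem, last-passage percolation.
\end{IEEEkeywords}

\section{Introduction}

The subject of this paper is the spectrum of $\bW=\bH\bH^\dagger$, where $\bH$ is $n\times m$, $n\le m$, with independent entries
\begin{equation}\label{eq:model}
\bH_{ij}\sim\mathcal{CN}(0,\phi_{ij}),\qquad 1\le i\le n,\quad 1\le j\le m .
\end{equation}
Both the dimensions and the variance profile $\bPhi=(\phi_{ij})$ are arbitrary. We ask how the profile controls the law of the eigenvalues.

Two families of profiles are classically solvable. One is the Kronecker family, in which $\phi_{ij}$ is a row factor times a column factor \cite{SM,For}. In the other, $1/\phi_{ij}$ is a row term plus a column term. For the latter, the eigenvalues have the same law as certain last-passage times in an array of independent exponential variables \cite{Joh,BP,DW}. Outside these families, Auguin, Morales-Jimenez and McKay \cite{AMM} found the eigenvalue density for a general $2\times2$ profile, and the laws of the extreme eigenvalues when one row is constant. For large matrices there are limit theorems \cite{HLN}, bounds on the largest eigenvalue up to universal constants \cite{LHY}, and lower bounds on the smallest one under structural assumptions on the profile \cite{RZ,Cook}.

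In communications, (\ref{eq:model}) is the channel between users and antennas that are scattered in space. Its outage behavior depends on tail probabilities at a fixed, often small, dimension, and particularly on the small eigenvalues. One would like to compare these probabilities with those of a solvable model. Gaussian comparison theorems based on convexity do so for the largest eigenvalue and other convex functions of $\bH$ \cite{And,Tropp}. They do not apply to the remaining eigenvalues, which in general are not even monotone in the variances. Stochastic monotonicity of the whole spectrum is known when a mean is added to an i.i.d.\ Gaussian matrix \cite{Sni,Mono}.

We develop a comparison method that covers the whole spectrum and every profile. It shows that the second solvable family dominates all smaller profiles, eigenvalue by eigenvalue (Theorem~\ref{th:dom}). For square matrices, it ties the smallest eigenvalue to the assignment problem (Theorem~\ref{th:min}). It also extends the last-passage identity of \cite{Joh,BP,DW} to a pair of inequalities. These hold for each partial sum of eigenvalues under any profile (Theorem~\ref{th:sums}), and for the entire spectrum at once under a Monge condition (Theorem~\ref{th:monge}). To our knowledge these comparisons are new, apart from the special cases identified below.

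The method writes the probability of a spectral event as a limit of weighted dimensions of spaces of polynomials in the matrix entries. The weighted dimension can only increase when each polynomial is replaced by its cheapest monomial, and can only decrease when it is replaced by its costliest one. Spaces spanned by monomials correspond to events about the independent variables $|\bH_{ij}|^2$. The algebra that identifies these monomials comes from the theory of Gr\"obner bases of determinantal ideals \cite{DEP,Stu,BC}.

\section{Main results}

Unless stated otherwise, all $\phi_{ij}$ are positive. We write $\lambda(\bH)=(\lambda_1\ge\dots\ge\lambda_n)$ for the eigenvalues of $\bW$, and set
\[
b_{ij}=1/\phi_{ij},\qquad t_{ij}=|\bH_{ij}|^2,\qquad \bT=(t_{ij}).
\]
The $t_{ij}$ are independent exponential variables with rates $b_{ij}$. The sum of the entries of an array or vector $\alpha$ is denoted by $|\alpha|$. A profile is \emph{additive} if $b_{ij}=\pi_i+\hat\pi_j$ for some real numbers $\pi_i,\hat\pi_j$. In particular, uniform profiles are additive.

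\begin{theorem}\label{th:dom}
Let $\bH^0$ follow (\ref{eq:model}) with an additive profile $(\phi^0_{ij})$. If $0\le\phi_{ij}\le\phi^0_{ij}$ for all $i,j$, then the two spectra can be coupled so that, almost surely,
\begin{equation}\label{eq:dom}
\lambda_k(\bH)\le\lambda_k(\bH^0),\qquad k=1,\dots,n .
\end{equation}
If $\phi_{ij}\ge\phi^0_{ij}$ for all $i,j$, they can be coupled so that the reverse inequalities hold.

More generally, let $\bH$ be any zero-mean circular complex Gaussian matrix whose $nm\times nm$ covariance $\bS$ commutes with the covariance $\bS_0$ of $\bH^0$. The two conclusions then hold when $\bS\preceq\bS_0$ and when $\bS\succeq\bS_0$, respectively.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:dom}; the tools shared by all the proofs are in Appendix~\ref{ap:tools}. In brief, an increasing spectral event corresponds to an ideal of polynomials. The cheapest monomials of this ideal define an increasing event for $\bT$, and for an additive profile the two events have the same probability.
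\end{proof}

When $\bH^0$ is i.i.d., the commutation condition is automatic. Thus the i.i.d.\ matrix has the stochastically largest spectrum among all zero-mean circular complex Gaussian matrices with $\bS\preceq\bI$. For square matrices, the reverse statement for $\bS\succeq\bI$ already follows from \'Sniady's theorem \cite{Sni}.

For square matrices, define the extreme assignment costs
\[
\tau_-=\min_{\sigma}\sum_{i=1}^n b_{i\sigma(i)},\qquad \tau_+=\max_{\sigma}\sum_{i=1}^n b_{i\sigma(i)},
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.

\begin{theorem}\label{th:min}
Let $m=n$. For every $x\ge0$,
\begin{equation}\label{eq:min}
e^{-\tau_+x}\le\PP(\lambda_n>x)\le e^{-\tau_-x}.
\end{equation}
Moreover, $-x^{-1}\log\PP(\lambda_n>x)\to\tau_-$ as $x\to\infty$. As $x\to0$, we have $\PP(\lambda_n\le x)=a(\bPhi)x+o(x)$, where
\begin{equation}\label{eq:a}
a(\bPhi)=\sum_{i,j}b_{ij}P_{ij},\qquad
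P_{ij}=\EE\left[\frac{\phi_{ij}|C_{ij}|^2}{\sum_k\phi_{ik}|C_{ik}|^2}\right]
\end{equation}
and the $C_{ij}$ are the cofactors of $\bH$. If $\bPhi$ is additive, then $\tau_-=\tau_+$. Otherwise $\tau_-<a(\bPhi)<\tau_+$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:min}.
\end{proof}

For $\phi_{ij}\equiv1$, (\ref{eq:min}) is Edelman's law $e^{-nx}$ \cite{Ede}. For the $2\times2$ profile with rows $(\phi_1,\phi_2)$ and $(\phi_3,\phi_3)$, the formula \cite[Eq.~(6)]{AMM} can be rewritten as
\[
\PP(\lambda_2>x)=\frac1{\phi_2-\phi_1}\int_{\phi_1}^{\phi_2}e^{-x(1/\phi_3+1/s)}\,ds .
\]
The rates in this mixture run exactly from $\tau_-$ to $\tau_+$, which is what suggested Theorem~\ref{th:min}. Formula (\ref{eq:a}) extends \cite[Eq.~(8)]{AMM} to all square profiles. By a limit, the upper bound in (\ref{eq:min}) also holds when some variances vanish, with $1/0=\infty$; the lower bound is then trivial.

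\begin{remark}[On the hypotheses of Theorem~\ref{th:dom}]
The spectrum is not monotone in the profile. For $\bPhi=\bigl(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\bigr)$, increasing $\theta$ leaves $\det\bW$ unchanged and increases $\tr\bW$, so it decreases $\lambda_2$. In fact, a positive square profile that dominates all smaller profiles must be additive. To see this, keep only its variances along a cheapest assignment. The smallest eigenvalue becomes exponential with rate $\tau_-$, so domination forces $a(\bPhi)\le\tau_-$, and Theorem~\ref{th:min} applies.

The statement about covariances is false for real matrices. With $g\sim\mathcal N(0,1)$, the matrix $g\bI_2/\sqrt2$ has covariance $\preceq\bI$. Its smallest singular value has density $2/\sqrt\pi$ at zero, which is less than the value $\sqrt{\pi/2}$ for the real i.i.d.\ $2\times2$ matrix \cite{Ede}.
\end{remark}

We next bound the partial sums of the eigenvalues. The \emph{cost} of an $n\times m$ array $\alpha$ is $b\cdot\alpha=\sum b_{ij}\alpha_{ij}$. Write $\alpha\lhd\beta$ if $\alpha$ costs less than $\beta$. Ties are broken lexicographically: read the rows from top to bottom, each from right to left, and put first the array that is smaller at the first cell where the two differ. This is a total order, and it is compatible with addition.

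A \emph{matching} is a set of cells with no two in the same row or column; we identify it with its indicator array. A set $F$ of cells is \emph{extremal} if every matching contained in $F$ is $\lhd$-largest among the matchings that occupy the same rows and columns. This is the cyclical monotonicity condition of optimal transport. For a nonnegative array $\alpha$, put
\begin{align*}
L_r(\alpha)&=\max\Bigl\{\textstyle\sum_{(i,j)\in F_1\cup\dots\cup F_r}\alpha_{ij}\;:\;F_1,\dots,F_r\text{ extremal}\Bigr\},\\
U_r(\alpha)&=\min\Bigl\{\textstyle\sum_M w_M\min(r,|M|)\;:\;w_M\ge0,\ \sum_M w_MM=\alpha\Bigr\},
\end{align*}
where $M$ ranges over the nonempty extremal matchings. Single cells are extremal, so this linear program is feasible. Both functions are continuous, piecewise linear and positively homogeneous.

\begin{theorem}\label{th:sums}
Fix $r$ with $1\le r<n$. The spectrum can be coupled with two copies $\bT',\bT''$ of $\bT$ so that, almost surely, $|\bT'|=|\lambda|=|\bT''|$ and
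\begin{equation}\label{eq:sums}
L_r(\bT')\le\lambda_1+\dots+\lambda_r\le U_r(\bT'').
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:sums}.
\end{proof}

The case $r=1$ bounds the largest eigenvalue. Since the totals agree, the case $r=n-1$ bounds the smallest eigenvalue of a rectangular matrix. The coupling may depend on $r$. We now give a class of profiles for which one coupling serves all $r$.

\subsection{Monge profiles}

We call the profile \emph{Monge} if
\begin{equation}\label{eq:monge}
b_{ij}+b_{kl}\le b_{il}+b_{kj}\qquad\text{whenever } i<k,\ j<l .
\end{equation}
Permuting rows and columns does not change the spectrum, so it suffices that (\ref{eq:monge}) hold after reordering. Every profile with two rows qualifies: sort the columns so that $b_{1j}-b_{2j}$ is nondecreasing.

A \emph{down-right path} goes from cell $(1,1)$ to cell $(n,m)$ by unit steps down or right. An \emph{up-right path} goes from $(n,1)$ to $(1,m)$ by unit steps up or right. For a nonnegative array $\alpha$, define the \emph{last-passage spectrum} $\ldn(\alpha)\in\mathbb R^n$ by letting $\ldn_1+\dots+\ldn_r$ be the largest sum of entries over a union of $r$ down-right paths. Define $\lup(\alpha)$ in the same way with up-right paths. By Greene's theorem \cite{Gre}, these are the Robinson--Schensted--Knuth (RSK) shapes of $\alpha$ and of its mirror image. In particular, they are nonincreasing vectors with sum $|\alpha|$. For nonincreasing vectors, $x\prec y$ denotes majorization: $|x|=|y|$, and $x_1+\dots+x_r\le y_1+\dots+y_r$ for all $r$.

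\begin{theorem}\label{th:monge}
For a Monge profile, the spectrum can be coupled with two copies $\bT',\bT''$ of $\bT$ so that, almost surely,
\begin{equation}\label{eq:sandwich}
\lup(\bT')\prec\lambda(\bH)\prec\ldn(\bT'').
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:monge}.
\end{proof}

For example, take any $2\times2$ profile, labeled so that $b_{11}+b_{22}\le b_{12}+b_{21}$. Then $\lambda_1$ lies stochastically between $t_{12}+t_{21}+\max(t_{11},t_{22})$ and $t_{11}+t_{22}+\max(t_{12},t_{21})$.

\subsection{Connection to Kronecker and additive models}

A Kronecker correlated channel with positive definite correlation matrices has the same eigenvalue law as (\ref{eq:model}) with $b_{ij}=x_iy_j$, where $1/x_i$ and $1/y_j$ are the eigenvalues of the two correlation matrices \cite{AMM}. Sorting the $x_i$ increasingly and the $y_j$ decreasingly gives (\ref{eq:monge}). Hence Theorem~\ref{th:monge} covers all such channels.

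An additive profile is Monge and remains so when the order of its rows is reversed. Then (\ref{eq:sandwich}) holds in both directions, so $\lambda(\bH)$, $\lup(\bT)$ and $\ldn(\bT)$ have the same law. This is the fixed-size identity of Johansson \cite{Joh}, Borodin and P\'ech\'e \cite{BP}, and Dieker and Warren \cite{DW}, recovered as an equality case.

\section{Outage performance of a multi-user system with distributed antennas}

Suppose that $n$ single-antenna users transmit to $m\ge n$ cooperating antennas over the Rayleigh fading channel $\bH^{\mathrm T}$, which is known at the receiver. Each user has signal-to-noise ratio (SNR) $\rho$. If $D_{ij}>0$ is the distance from user $i$ to antenna $j$ and $\nu$ is the path loss exponent, then $b_{ij}=D_{ij}^\nu$.

With zero forcing, user $i$ obtains the SNR $\rho/[\bW^{-1}]_{ii}\ge\rho\lambda_n$. As in \cite{AMM}, the rate
\[
\check R_{\mathrm{out}}(\epsilon)=\log_2\bigl(1+\rho F_{\lambda_n}^{-1}(\epsilon)\bigr),
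\]
where $F_{\lambda_n}$ is the distribution function of $\lambda_n$, is therefore available to all users with probability at least $1-\epsilon$. For $m=n$ and every outage level $\epsilon\in(0,1)$, Theorem~\ref{th:min} gives
\begin{equation}\label{eq:rate}
\log_2\Bigl(1+\frac{\rho}{\tau_+}\log\frac1{1-\epsilon}\Bigr)\le\check R_{\mathrm{out}}(\epsilon)\le\log_2\Bigl(1+\frac{\rho}{\tau_-}\log\frac1{1-\epsilon}\Bigr).
\end{equation}
Here $\tau_-=\min_\sigma\sum_iD_{i\sigma(i)}^\nu$ is the optimal transport cost between users and antennas. The right side is the value of $\check R_{\mathrm{out}}$ when each user is heard only by its assigned antenna. Thus the remaining links can never raise this guarantee.

This also identifies the best profile for $\check R_{\mathrm{out}}$ under the normalization $\sum\phi_{ij}=n^2$, with zero variances allowed. By the Cauchy--Schwarz inequality,
\[
\sum_ib_{i\sigma(i)}\ge \frac{n^2}{\sum_i\phi_{i\sigma(i)}}\ge1
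\]
for every $\sigma$, so $\PP(\lambda_n>x)\le e^{-x}$. The diagonal profile $n\bI$ attains this bound, whereas the uniform profile gives $e^{-nx}$. In \cite{AMM}, asymmetry within one row was found to be harmful when the other row is constant. Over all profiles, a highly asymmetric one is optimal for this criterion.

Finally, consider the sum rate under joint decoding, $\mathcal I(\lambda)=\sum_k\log_2(1+\rho\lambda_k)$. This function is increasing. By Theorem~\ref{th:dom}, no correlated Rayleigh channel with $\bS\preceq\bI$ has a smaller sum-rate outage probability than the i.i.d.\ channel, at any rate or SNR.

The function $\mathcal I$ is also Schur-concave. Suppose that the users lie at positions $x_1\le\dots\le x_n$ on a line, the antennas lie at $y_1\le\dots\le y_m$ on a parallel line at distance $d>0$, and $\nu\ge1$. Then $b_{ij}=(d^2+(x_i-y_j)^2)^{\nu/2}$ is a convex function of $x_i-y_j$, so the profile is Monge. For every target rate $R_0$, Theorem~\ref{th:monge} yields
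\[
\PP\bigl(\mathcal I(\lup(\bT))\le R_0\bigr)\le\PP\bigl(\mathcal I(\lambda)\le R_0\bigr)\le\PP\bigl(\mathcal I(\ldn(\bT))\le R_0\bigr).
\]

\appendix

\subsection{The comparison method}\label{ap:tools}

We use two standard facts about couplings \cite{Str,KKO}. First, two laws on a countable partially ordered set admit an ordered coupling if and only if they are ordered on all upward closed sets (Strassen's theorem). Second, if the marginals of a sequence of couplings converge weakly in Euclidean space, then a subsequence converges to a coupling of the limits, and closed constraints pass to the limit.

\emph{Polynomials.} Let $R$ be the ring of complex polynomials in the entries of an $n\times m$ matrix $\bZ$. Give it the inner product $\EE[f(\mathbf G)\overline{g(\mathbf G)}]$, where $\mathbf G$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The normalized monomials $\bZ^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Let $V\subset R$ be a \emph{graded} subspace, that is, one spanned by homogeneous polynomials. Choose an orthonormal basis $(f_a)$ of $V$ consisting of homogeneous polynomials, and put
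\[
K_V(\bZ)=e^{-\|\bZ\|^2}\sum_a|f_a(\bZ)|^2,
\]
where $\|\cdot\|$ is the Frobenius norm. This does not depend on the basis, it is additive over orthogonal sums, and $K_R=1$.

The group $GL_n\times GL_m$ acts on $R$ through left and right multiplication of $\bZ$. The Cauchy decomposition \cite{DEP,Ful} states that
\[
R=\bigoplus_\mu R_\mu,\qquad R_\mu\cong S_\mu(\mathbb C^n)\otimes S_\mu(\mathbb C^m),
\]
where $\mu$ ranges over the partitions with at most $n$ parts and $S_\mu$ is the irreducible polynomial representation with Schur character $s_\mu$. The summands are irreducible and inequivalent, hence orthogonal. The space $R_\mu$ has degree $|\mu|$. It is spanned by the orbit of $\Delta_\mu=\prod_{s}\Delta_s^{\mu_s-\mu_{s+1}}$, where $\Delta_s$ is the leading $s\times s$ minor and $\mu_{n+1}=0$. For a set $\mathcal E$ of partitions, write $R_{\mathcal E}=\bigoplus_{\mu\in\mathcal E}R_\mu$.

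Let $d_\mu$ be the number of standard tableaux of shape $\mu$. Then (see also \cite{FK})
\begin{equation}\label{eq:kernel}
K_{R_\mu}(\bZ)=e^{-\|\bZ\|^2}\,\frac{d_\mu}{|\mu|!}\,s_\mu(\lambda(\bZ)).
\end{equation}
To check this, arrange an orthonormal tensor basis of $R_\mu$ as a matrix $f(\bZ)$ satisfying $f(A\bZ)=S_\mu(A)f(\bZ)$. The product $ff^\dagger$ is unchanged when $\bZ$ is multiplied on the right by a unitary matrix. Its value at $(\bI_n\ \mathbf 0)$ therefore commutes with $S_\mu(A)$ for all unitary $A$, and is a scalar $c_\mu$ by Schur's lemma. It follows that $\|f(\bZ)\|^2=c_\mu s_\mu(\lambda(\bZ))$. The constants are fixed by $K_R=1$ and the identity $(\sum_i\lambda_i)^k=\sum_{|\mu|=k}d_\mu s_\mu(\lambda)$.

\emph{Discretization.} For $\delta>0$, let $q_{ij}=e^{-\delta b_{ij}}$, and let $\mathbf N=\lfloor\bT/\delta\rfloor$ entrywise. Then $\delta\mathbf N\to\bT$ as $\delta\to0$, and
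\[
g(\alpha):=\PP(\mathbf N=\alpha)=e^{-\delta\,b\cdot\alpha}\prod_{i,j}(1-q_{ij}).
\]
Let $\bH^{(\delta)}$ be obtained by rescaling each entry of $\bH$ to have variance $q_{ij}/(1-q_{ij})$, so that $\sqrt\delta\,\bH^{(\delta)}\to\bH$. Define the weighted dimension
\[
p(V)=\EE\,K_V(\bH^{(\delta)}).
\]
The numbers $p(R_\mu)$ sum to one. Let $\mu^{(\delta)}$ be a random partition with this law, so that $\PP(\mu^{(\delta)}\in\mathcal E)=p(R_{\mathcal E})$. The following lemma is a form of the spectrum estimation theorem of Keyl and Werner \cite{KW}.

\begin{lemma}\label{lem:limit}
As $\delta\to0$, $\delta\mu^{(\delta)}$ converges in law to $\lambda(\bH)$.
\end{lemma}

\begin{proof}
Given $\bH$, draw $\mu^{(\delta)}$ with the probabilities (\ref{eq:kernel}) at $\bZ=\bH^{(\delta)}$. Put $w=\lambda(\bH^{(\delta)})$, so that $\delta w\to\lambda(\bH)$. A standard tableau is determined by the sets of entries in its rows, so $d_\mu\le|\mu|!/\prod_i\mu_i!$. Each monomial of $s_\mu(w)$ is at most $\prod_iw_i^{\mu_i}$. By Weyl's dimension formula there are at most $(|\mu|+1)^{n^2}$ of them, counted with multiplicity. Hence
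\[
\PP(\mu^{(\delta)}=\mu\mid\bH)\le(|\mu|+1)^{n^2}\,\PP(Y=\mu),
\]
where $Y_1,\dots,Y_n$ are independent Poisson variables with means $w_i=O(1/\delta)$. For $\eta>0$, the Cauchy--Schwarz inequality gives
\[
\PP\bigl(\|\mu^{(\delta)}-w\|>\eta/\delta\mid\bH\bigr)^2\le\EE\bigl[(|Y|+1)^{2n^2}\bigr]\;\PP\bigl(\|Y-w\|>\eta/\delta\bigr).
\]
For fixed $\bH$, the first factor grows polynomially in $1/\delta$, and the second decays exponentially by the Chernoff bound. Dominated convergence in $\bH$ completes the proof.
\end{proof}

For a nonzero polynomial $f$, let $\lo(f)$ and $\hi(f)$ be the $\lhd$-smallest and $\lhd$-largest exponents that occur in $f$. Both are additive under products. Let $\lo(V)$ and $\hi(V)$ be their sets of values on $V\setminus\{0\}$. If $V$ is finite-dimensional, each set has $\dim V$ elements, by Gaussian elimination.

\begin{lemma}\label{lem:compare}
For every graded subspace $V$,
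\[
\PP\bigl(\mathbf N\in\hi(V)\bigr)\le p(V)\le\PP\bigl(\mathbf N\in\lo(V)\bigr).
\]
\end{lemma}

\begin{proof}
All three terms are sums over degrees, so we may assume that $V$ lies in a single degree. List the exponents of that degree as $\alpha^1\lhd\dots\lhd\alpha^s$. Let $\Pi$ be the orthogonal projection onto $V$, written in the basis of normalized monomials. If $h\sim\mathcal{CN}(0,q/(1-q))$, then $\EE[e^{-|h|^2}h^k\bar h^l]$ equals $k!(1-q)q^k$ for $k=l$ and vanishes otherwise. Therefore
\begin{equation}\label{eq:trace}
p(V)=\sum_{l=1}^s g(\alpha^l)\,\Pi_{ll}.
\end{equation}
Let $E_k$ be the projection onto the first $k$ coordinates. The eigenvalues of $E_k\Pi E_k$ lie in $[0,1]$, so
\[
\sum_{l\le k}\Pi_{ll}\le\rank(E_k\Pi)=\#\{l\le k:\alpha^l\in\lo(V)\},
\]
with equality for $k=s$. The sequence $g(\alpha^l)$ is nonincreasing, so summation by parts in (\ref{eq:trace}) gives the upper bound. The same argument for the last coordinates gives $\sum_{l\ge k}\Pi_{ll}\le\#\{l\ge k:\alpha^l\in\hi(V)\}$, with equality for $k=1$. Summation by parts now gives the lower bound.
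\end{proof}

Taking $V$ to be the space of all polynomials of a given degree shows that $|\mu^{(\delta)}|$ and $|\mathbf N|$ have the same law.

\subsection{Proof of Theorem \ref{th:dom}}\label{ap:dom}

Suppose first that $\bH$ follows (\ref{eq:model}) with positive variances. Quantities attached to $\bH^0$ carry a superscript $0$, but $\lo$ and $\hi$ always refer to the order defined by $b$.

Let $\mathcal E$ be a set of partitions that is upward closed in the coordinatewise order, and let $V=R_{\mathcal E}$. By Pieri's rule \cite{Ful}, multiplication by a variable maps $R_\mu$ into the sum of the spaces $R_{\mu'}$ with $\mu'$ obtained from $\mu$ by adding one box. Thus $V$ is an ideal. Consequently $\lo(V)$ and $\hi(V)$ are upward closed in the entrywise order.

Since $b^0_{ij}=\pi_i+\hat\pi_j$, the substitution $\bZ_{ij}\mapsto e^{sb^0_{ij}}\bZ_{ij}$ multiplies $\bZ$ on both sides by diagonal matrices. It therefore preserves $V$ for every real $s$. Hence $V$ is a direct sum of pieces, in each of which all exponents $\alpha$ have the same degree and the same value of $b^0\cdot\alpha$. On such a piece $g^0$ is constant, and the piece contributes as many elements to $\lo(V)$, and to $\hi(V)$, as its dimension. By (\ref{eq:trace}),
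\begin{equation}\label{eq:exact}
p^0(V)=\PP\bigl(\mathbf N^0\in\lo(V)\bigr)=\PP\bigl(\mathbf N^0\in\hi(V)\bigr).
\end{equation}

If $\phi_{ij}\le\phi^0_{ij}$ for all $i,j$, we can couple $\mathbf N$ and $\mathbf N^0$ so that $\mathbf N\le\mathbf N^0$ entrywise. Lemma~\ref{lem:compare} and (\ref{eq:exact}) then give
\[
p(V)\le\PP\bigl(\mathbf N\in\lo(V)\bigr)\le\PP\bigl(\mathbf N^0\in\lo(V)\bigr)=p^0(V).
\]
By Strassen's theorem, the two random partitions admit a coordinatewise ordered coupling. Multiplying by $\delta$ and using Lemma~\ref{lem:limit} proves (\ref{eq:dom}). If instead $\phi_{ij}\ge\phi^0_{ij}$, we use
\[
p(V)\ge\PP\bigl(\mathbf N\in\hi(V)\bigr)\ge\PP\bigl(\mathbf N^0\in\hi(V)\bigr)=p^0(V).
\]

Now let $\bS$ be positive definite and commute with $\bS_0$. Replace the entries of $\bZ$ by its coordinates in a common orthonormal eigenbasis of $\bS$ and $\bS_0$, and let $b$ and $b^0$ list the reciprocal eigenvalues. In these coordinates both matrices have independent components. The inner product, the functions $K_V$ and the spaces $R_\mu$ do not depend on the choice of orthonormal coordinates, so Lemmas~\ref{lem:limit} and~\ref{lem:compare} hold with the same proofs. The substitution used above is the linear map $e^{s\bS_0^{-1}}$, which is diagonal in the new coordinates as well. Hence (\ref{eq:exact}) and the rest of the argument are unchanged.

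Finally, a singular $\bS\preceq\bS_0$, which includes the case of zero variances, is the limit of $(1-\eta)\bS+\eta\bS_0$ as $\eta\downarrow0$. The coupling passes to this limit. \hfill$\square$

\subsection{Proof of Theorem \ref{th:min}}\label{ap:min}

\emph{The bounds.} Multiplication by $\det\bZ$ maps $R_\mu$ onto $R_{\mu+(1,\dots,1)}$. Hence, for every integer $k\ge0$,
\[
V:=\bigoplus_{\mu_n\ge k}R_\mu=(\det\bZ)^kR .
\]
The exponent $\lo(\det\bZ)$ is the permutation matrix of a cheapest assignment $\sigma$. Thus $\lo(V)=\{\alpha:\alpha_{i\sigma(i)}\ge k\text{ for all }i\}$, and $\PP(\mathbf N\in\lo(V))=e^{-\delta k\tau_-}$. Likewise $\PP(\mathbf N\in\hi(V))=e^{-\delta k\tau_+}$. By Lemma~\ref{lem:compare},
\[
e^{-\delta k\tau_+}\le\PP(\mu^{(\delta)}_n\ge k)\le e^{-\delta k\tau_-}.
\]
Take $k=\lceil x/\delta\rceil$ and let $\delta\to0$. Since $\lambda_n$ has no atoms, Lemma~\ref{lem:limit} gives (\ref{eq:min}).

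\emph{Large $x$.} Let $\bH'$ be $\bH$ with the entries $(i,\sigma(i))$ set to zero. Choose $K$ with $\PP(\|\bH'\|\le K)\ge1/2$. If $\|\bH'\|\le K$ and $|\bH_{i\sigma(i)}|>\sqrt x+K$ for all $i$, then $\lambda_n>x$. By independence,
\[
\PP(\lambda_n>x)\ge\tfrac12e^{-\tau_-(\sqrt x+K)^2}.
\]
Together with (\ref{eq:min}), this gives the decay rate.

\emph{Small $x$.} In singular value coordinates, Lebesgue measure on square complex matrices is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\,d\lambda$ times Haar measure on the singular vectors \cite{Ede}. Let $\Psi_x$ be the map that keeps the singular vectors and adds $x$ to every $\lambda_k$. It is therefore a measure-preserving bijection from the invertible matrices onto $\{\lambda_n>x\}$. With $Q(\bZ)=\sum b_{ij}|\bZ_{ij}|^2$, we obtain
\[
\PP(\lambda_n\le x)=\EE\bigl[1-e^{Q(\bH)-Q(\Psi_x\bH)}\bigr].
\]
The singular values of $\Psi_x\bH-\bH$ are at most $\min\{\sqrt x,\,x/(2\sqrt{\lambda_n})\}$, and $(\Psi_x\bH-\bH)/x\to\frac12(\bH^\dagger)^{-1}$ as $x\to0$. For $x\le1$, the integrand divided by $x$ is thus bounded in absolute value by $C(1+\lambda_n^{-1/2})e^{C\|\bH\|}$, for some $C$ depending on $\bPhi$. This bound is integrable, by the form of Lebesgue measure above and the inequality $Q(\bZ)\ge\|\bZ\|^2\min b_{ij}$. Dominated convergence gives
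\[
\lim_{x\to0}\frac{\PP(\lambda_n\le x)}{x}=\sum_{i,j}b_{ij}\,\mathrm{Re}\,\EE\bigl[\bH_{ij}(\bH^{-1})_{ji}\bigr].
\]

We have $(\bH^{-1})_{ji}=C_{ij}/\det\bH$ and $\det\bH=\sum_k\bH_{ik}C_{ik}$. Given $\det\bH$ and all rows except the $i$-th, the conditional mean of $\bH_{ij}$ is $\phi_{ij}\overline{C_{ij}}\det\bH/\sum_k\phi_{ik}|C_{ik}|^2$. Hence $\EE[\bH_{ij}(\bH^{-1})_{ji}]=P_{ij}$, which proves (\ref{eq:a}).

The identities $\bH\bH^{-1}=\bH^{-1}\bH=\bI$ show that $(P_{ij})$ is doubly stochastic. Its entries are positive, so by Birkhoff's theorem it is a convex combination of all permutation matrices with positive weights. Thus $\tau_-<a(\bPhi)<\tau_+$ unless all assignments have the same cost. Comparing assignments that differ by a transposition shows that this happens exactly when $b_{ij}+b_{kl}=b_{il}+b_{kj}$ for all indices, that is, when $\bPhi$ is additive. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sums}}\label{ap:sums}

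Put $\gamma_r(\mu)=\mu_{r+1}+\dots+\mu_n$ and, for real $k$,
\[
I_{r,k}=\bigoplus_{\gamma_r(\mu)\ge k}R_\mu .
\]
This is the space of polynomials that vanish to order at least $k$ at every matrix of rank at most $r$ \cite{DEP}. Indeed, the latter space is invariant under $GL_n\times GL_m$, so it is the sum of those $R_\mu$ for which it contains $\Delta_\mu$. An $s\times s$ minor vanishes to order at least $(s-r)_+$ at every matrix of rank at most $r$, and $\Delta_s$ has exactly this order at $\diag(\bI_r,\mathbf 0)$. The least order of $\Delta_\mu$ on these matrices is therefore $\sum_s(\mu_s-\mu_{s+1})(s-r)_+=\gamma_r(\mu)$.

The first part of the next lemma adapts the degeneration arguments for secant varieties and symbolic powers in \cite{SS,Sul}.

\begin{lemma}\label{lem:exponents}
Let $\alpha$ be a nonnegative integer array.
\begin{enumerate}
\item[(i)] If $\alpha\in\lo(I_{r,k})$, then $|\alpha|-L_r(\alpha)\ge k$.
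\item[(ii)] There is a constant $C$, depending only on $n$ and $m$, such that $|\alpha|-U_r(\alpha)-C\ge k$ implies $\alpha\in\hi(I_{r,k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\alpha=\lo(f)$ with $f\in I_{r,k}$. Add $\eta,\eta^2,\eta^3,\dots$ to the entries of $b$, in the reading order used to break ties. For small $\eta>0$, this gives an array $c$ such that $\beta\lhd\beta'$ is equivalent to $c\cdot\beta<c\cdot\beta'$ on the finite set consisting of the matchings and the exponents of $f$.

Let $F_1,\dots,F_r$ be extremal sets, with union $F$. For each $l$ there are real numbers $u^l_i,v^l_j$ such that
\[
u^l_i+v^l_j\ge c_{ij}\ \text{ for all }(i,j),\qquad\text{with equality on }F_l .
\]
Indeed, this is a system of difference constraints in $(u^l,-v^l)$, so it is solvable unless its constraint graph has a negative simple cycle. Such a cycle would give a matching in $F_l$ and a matching of larger $c$-cost on the same rows and columns, contrary to extremality.

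For $s>0$, let $X_{ij}(s)=\sum_{l=1}^rs^{u^l_i+v^l_j-c_{ij}}$. As $s\downarrow0$, $X(s)$ converges to an array $X$ that is positive on $F$. The matrix $(s^{c_{ij}}X_{ij}(s))$ has rank at most $r$. Hence the polynomial
\[
f_s(\bZ)=s^{-c\cdot\alpha}f\bigl((s^{c_{ij}}\bZ_{ij})_{i,j}\bigr)
\]
vanishes to order at least $k$ at $X(s)$. Its coefficients converge to those of a nonzero multiple of $\bZ^\alpha$. So $\bZ^\alpha$ vanishes to order at least $k$ at $X$, which means that
\[
k\le\sum_{X_{ij}=0}\alpha_{ij}\le|\alpha|-\sum_{(i,j)\in F}\alpha_{ij}.
\]
Optimizing over $F_1,\dots,F_r$ proves (i).

(ii) Let $(w_M)$ attain $U_r(\alpha)$. For an extremal matching $M$, the minor $f_M$ on its rows and columns has $\hi(f_M)=M$. Multiply $\prod_Mf_M^{\lfloor w_M\rfloor}$ by the monomial with exponent $\alpha-\sum_M\lfloor w_M\rfloor M$. The product has largest exponent $\alpha$. Its order of vanishing at matrices of rank at most $r$ is at least
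\[
\sum_M\lfloor w_M\rfloor(|M|-r)_+\ge\sum_Mw_M\bigl(|M|-\min(r,|M|)\bigr)-C=|\alpha|-U_r(\alpha)-C,
\]
where $C$ is $n$ times the number of matchings.
\end{proof}

Apply Lemma~\ref{lem:compare} to the degree-$d$ part of $I_{r,d-y}$, and use Lemma~\ref{lem:exponents}. For every integer $d\ge0$ and every real $y$, we get
\[
\PP\bigl(|\mathbf N|=d,\ U_r(\mathbf N)+C\le y\bigr)
\le\PP\Bigl(|\mu^{(\delta)}|=d,\ \sum_{i\le r}\mu^{(\delta)}_i\le y\Bigr)
\le\PP\bigl(|\mathbf N|=d,\ L_r(\mathbf N)\le y\bigr).
\]
The totals $|\mathbf N|$ and $|\mu^{(\delta)}|$ have the same law. Conditioning on the total and coupling by quantiles therefore gives copies $\mathbf N',\mathbf N''$ of $\mathbf N$ with $|\mathbf N'|=|\mu^{(\delta)}|=|\mathbf N''|$ and
\[
L_r(\mathbf N')\le\sum_{i\le r}\mu^{(\delta)}_i\le U_r(\mathbf N'')+C .
\]
Multiply by $\delta$ and let $\delta\to0$. Lemma~\ref{lem:limit}, with the homogeneity and continuity of $L_r$ and $U_r$, gives (\ref{eq:sums}). \hfill$\square$

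\subsection{Proof of Theorem \ref{th:monge}}\label{ap:monge}

Let $i<k$ and $j<l$. By (\ref{eq:monge}) and the tie-breaking rule, the matching $\{(i,j),(k,l)\}$ is $\lhd$-smaller than $\{(i,l),(k,j)\}$. Hence the largest matching on any given rows and columns is the antidiagonal one, and the smallest is the diagonal one. The extremal sets are thus exactly the subsets of up-right paths, and $L_r=\lup_1+\dots+\lup_r$. Lemma~\ref{lem:exponents}(i) becomes
\begin{equation}\label{eq:incl}
\lo(I_{r,k})\subset\{\alpha:\gamma_r(\lup(\alpha))\ge k\}.
\end{equation}

We now use the counting argument of Sturmfels \cite{Stu} and Bruns and Conca \cite{BC}. Fix a degree $d$. For a set $\mathcal D$ of partitions of $d$, let $A_{\mathcal D}$ be the set of nonnegative integer arrays $\alpha$ with $\lup(\alpha)\in\mathcal D$. By the RSK correspondence \cite{Knu,Ful} and Greene's theorem \cite{Gre}, the arrays with $\lup(\alpha)=\mu$ are in bijection with the pairs of semistandard tableaux of shape $\mu$ with entries at most $n$ and at most $m$, respectively. There are $\dim R_\mu$ such pairs. Therefore, for every $\mathcal D$,
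\[
\#A_{\mathcal D}=\dim R_{\mathcal D}=\#\lo(R_{\mathcal D}).
\]

Call $\mathcal D$ \emph{good} if $\lo(R_{\mathcal D})=A_{\mathcal D}$. By the count above, either inclusion implies equality. By (\ref{eq:incl}), each set $\{\mu:|\mu|=d,\ \gamma_r(\mu)\ge k\}$ is good. Good sets are closed under intersection and union, because
\[
\lo(R_{\mathcal D\cap\mathcal D'})\subset\lo(R_{\mathcal D})\cap\lo(R_{\mathcal D'}),\qquad
\lo(R_{\mathcal D\cup\mathcal D'})\supset\lo(R_{\mathcal D})\cup\lo(R_{\mathcal D'}).
\]
For partitions of $d$, the relation $\mu\prec\mu'$ means that $\gamma_r(\mu)\ge\gamma_r(\mu')$ for all $r$. A set $\mathcal D$ that is downward closed under majorization is thus a union of intersections of good sets, and so is good.

Repeat the argument with the order $\lhd$ reversed. The proof of Lemma~\ref{lem:exponents}(i) applies with $-c$ in place of $c$, since it does not use the signs of the costs. The extremal sets become the subsets of down-right paths. We obtain $\hi(R_{\mathcal D})=\{\alpha:\ldn(\alpha)\in\mathcal D\}$ for every downward closed $\mathcal D$.

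For all such $\mathcal D$, in every degree, Lemma~\ref{lem:compare} now reads
\[
\PP\bigl(\ldn(\mathbf N)\in\mathcal D\bigr)\le\PP\bigl(\mu^{(\delta)}\in\mathcal D\bigr)\le\PP\bigl(\lup(\mathbf N)\in\mathcal D\bigr).
\]
Apply Strassen's theorem to each inequality, and join the two couplings along $\mu^{(\delta)}$. This gives copies $\mathbf N',\mathbf N''$ of $\mathbf N$ with $\lup(\mathbf N')\prec\mu^{(\delta)}\prec\ldn(\mathbf N'')$. The maps $\lup$ and $\ldn$ are continuous and positively homogeneous, and majorization is a closed relation. Multiplying by $\delta$ and using Lemma~\ref{lem:limit} proves (\ref{eq:sandwich}). \hfill$\square$

\end{document}
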